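# Catapults make quadratic models universal learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic model with a small Hessian is a kernel method when its learning rate $\eta$ is below $2/\lambda$, where $\lambda$ is the top eigenvalue of its initial tangent kernel. Zhu, Liu, Radhakrishnan and Belkin showed that such models can catapult at larger rates, and asked whether they then learn representations. We prove that they can learn essentially any representation. Fix $\eta\lambda\in(2,4)$, a finite-rank kernel, and a continuous, order-invariant, interpolating rule for classification with at least three classes. We construct a quadratic model of arbitrarily large width, independent of the data, that gives the kernel predictor at sub-critical rates and approximates the chosen rule at rate $\eta$. Its kernel after training can be prescribed as well. A simple instance needs exponentially fewer examples than any kernel method. Both ends of the window are sharp: for $\eta\lambda>4$, no quadratic model keeps its loss within a constant multiple of the width at nearly all widths.

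## 1 Introduction

Sufficiently wide networks are almost linear in their parameters (Jacot et al., 2018; Chizat et al., 2019; Liu et al., 2020). At learning rates below $\eta_{\rm crit}=2/\lambda$ they train like kernel methods. Above this rate they can instead *catapult*: the loss grows to the order of the width, the tangent kernel changes, and the loss then falls to zero (Lewkowycz et al., 2020).

Zhu et al. (2024a) proposed to study this regime through second-order Taylor expansions of networks and, more broadly, through the class

$$\textbf{General Quadratic Model:}\qquad g(w;x)=w^\top\phi(x)+\frac\gamma2\,w^\top\Sigma(x)\,w. \tag{1}$$

A width $m$ corresponds to $\gamma=m^{-1/2}$. For the expansion of a shallow ReLU network, with one example or with scalar inputs, they proved a catapult for $2<\eta\lambda<4$. Their experiments showed that catapults improve the test loss of quadratic models. They closed with two questions. What is the kernel of a trained quadratic model? Can such a model learn useful representations?

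**Main Contributions.** We answer both questions for the class (1). Throughout, $\phi$ and $\Sigma$ are fixed and $\gamma\to0$.

1. **Every rule is attainable for $2<\eta\lambda<4$.** The kernel after training can approximate, up to scale, any continuous function of the training set that ignores the order of the examples and the scale of the labels. The predictor can follow any continuous interpolating rule with the corresponding symmetries (Theorem 3). For one-hot labels with at least three classes, the scale condition is vacuous (Corollary 1). Training takes $O(\log m)$ steps. These statements hold at all large widths if $\eta\lambda\le2.2$, and otherwise outside a set of widths of arbitrarily small logarithmic density.
2. **The gain can be exponential.** An explicit model learns any one of $H$ orthogonal Boolean functions from $O(\log H)$ examples. Every kernel method needs $\Omega(H)$ (Theorem 4).
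3. **The window is sharp.** Below $2$, the limiting predictor is linear in the labels (Proposition 1). Above $4$, the loss of any quadratic model exceeds any given multiple of $m$ on a set of widths of positive density, unless the labels are orthogonal to the top eigenspace (Theorem 2).

Earlier theory of catapults concerns optimization. Meltzer et al. (2023) give sufficient conditions for catapults in quadratic models, and Liang & Montúfar (2025) find the exact convergence region for scalar factorization. Zhu et al. (2024b) link catapults to feature learning experimentally. Known gains over kernels in related models use small initialization (Woodworth et al., 2020), randomization (Bai & Lee, 2020), or a step size that grows with the width (Ba et al., 2022). Nacson et al. (2022) show that large steps bias diagonal linear networks toward sparsity.

The closest universality theorems are those of Finn & Levine (2018), Abbe & Sandon (2020) and Abbe et al. (2021). Like ours, they design a model on which gradient descent emulates a given algorithm. Their models are strongly nonlinear and compute in the forward pass. Ours has degree two and a vanishing Hessian, and it satisfies the hypotheses of tangent kernel theory except for the bound on the learning rate.

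**Discontinuity in what can be learned.** Zhu et al. (2024a) observed that the catapult window does not shrink as the width grows. Neither does the power of the model inside that window. Lazy training already computes polynomials of every degree $L$ in the labels, but stores them in corrections of relative size $\gamma^L$. We show that a catapult can amplify one such correction to order one while erasing the lazy solution. The model then fits the data again with the new features.

## 2 Notation and preliminary

We write $\|\cdot\|$ for the Euclidean and spectral norms. Inputs lie in a compact metric space $\mathcal X$. A training set is $D=(X,y)$, with $X=(x_1,\dots,x_n)$ and $y\in\mathbb R^n$. For a scalar, vector or matrix function $f$ on $\mathcal X$ and $r\in\mathbb R^n$, put
$$f[r]=\sum_i r_if(x_i).$$
The interpolant of a kernel $\kappa$ is $\operatorname{Int}(\kappa,D)(x)=\kappa(x,X)\kappa(X,X)^{-1}y$.

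Models are trained from $w=0$ by full-batch gradient descent (GD), with constant rate $\eta$, on the loss $\mathcal L=\frac12\sum(g(w;x_i)-y_i)^2$.

**Definition 1 (Kernels).** The tangent kernel at $w$ is $\langle\nabla g(w;x),\nabla g(w;x')\rangle$. Its value at the limit of GD is the *after-kernel* (Long, 2021). We denote by $\lambda$ the largest eigenvalue of its training matrix at $w=0$.

**Definition 2 (Density).** The density of $\Gamma\subset(0,1]$ is the limit of $\frac1{\log(1/x)}\int_{\Gamma\cap[x,1]}d\gamma/\gamma$ as $x\to0$. The upper density is the corresponding limit superior.

**The constant example.** In our construction the loss includes, besides $D$, one fixed example $(x_\star,y_\star)$ with $x_\star\notin\mathcal X$ and $y_\star\ne0$. In scalar regression this example must be appended.

In classification with one-hot labels $\mathbf y_i\in\mathbb R^p$ it is already present, because the entries of each label sum to one. To see this, choose an orthonormal basis $e_1,\dots,e_{p-1}$ of $\mathbf 1^\perp$ with no zero entries, and set
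$$\mathbf g(w;x)=\frac{g(w;x_\star)}{\sqrt{np}}\,\mathbf 1+\sum_{j<p}g(w;(x,j))\,e_j. \tag{2}$$
Each output of $\mathbf g$ has the form (1). The squared loss of $\mathbf g$ equals that of $g$ on the scalar examples $((x_i,j),e_j^\top\mathbf y_i)$ and $(x_\star,\sqrt{n/p})$. So it suffices to treat scalar outputs.

## 3 Optimization dynamics in quadratic models

### 3.1 Monotonic convergence: $\eta\lambda<2$

We begin with the standard lazy training estimate, in a form that can be reused after the catapult. The proof is in Appendix A.

**Proposition 1.** *Start GD for the model (1) at a point $w^\circ$ with gradients $O(1)$, tangent kernel $K^\circ$ and residual vector $r^\circ$. Suppose that $\|I-\eta K^\circ(X,X)\|\le1-c_0$ for a fixed $c_0>0$, and that $\gamma\|r^\circ\|\to0$. Then the residual contracts by a factor $1-c_0/2$ at each step, the total movement of $w$ is $O(\|r^\circ\|)$, and*
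$$g(w_\infty;x)=g(w^\circ;x)-K^\circ(x,X)K^\circ(X,X)^{-1}r^\circ+O(\gamma\|r^\circ\|^2).$$

Thus, if the initial kernel matrix is invertible and $\eta\lambda<2$, the predictor tends to the kernel interpolant.

A singular matrix does not help on the time scale of a catapult. The linearized iteration is non-expansive, and the perturbation at step $t$ is $O(\gamma t^2)$. So GD stays within $O(\gamma t^3)$ of the linear model for $t\le\gamma^{-1/4}$.

### 3.2 Catapult convergence: $2<\eta\lambda<4$

**The chain model.** Fix $L\ge3$ and $0<\varepsilon\le\sigma\le1$. The parameters are two scalars $\alpha,\beta$ and vectors $u_1,\dots,u_{L+1}$. Define

$$\begin{aligned}
g(w;x_\star)&=a_0\alpha-b_0\beta+\frac\gamma2\Big(\alpha^2-\beta^2+2\|u_1\|^2+\frac12\|u_L\|^2\Big),\\
g(w;x)&=\varepsilon\,u_1^\top\psi(x)+\gamma\varepsilon\sum_{\ell=2}^Lu_\ell^\top B_\ell(x)u_{\ell-1}+\gamma\sigma\,u_{L+1}^\top R(x)u_L\qquad(x\in\mathcal X).
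\end{aligned}\tag{3}$$

The vector $\psi(x)$ and the matrices $B_\ell(x),R(x)$ are continuous in $x$ and have norm at most $n^{-1/2}$. Let $\Psi$ have rows $\psi(x_i)^\top$, and put $K=\Psi\Psi^\top\preceq I$.

Given $\omega\in(2,4)$, choose $\eta$ and $a_0,b_0\ge0$ by
$$\eta=\min(\omega,2.2),\qquad a_0^2-b_0^2=1,\qquad a_0^2+b_0^2=\omega/\eta .$$
The initial kernel matrix is $\operatorname{diag}(a_0^2+b_0^2,\varepsilon^2K)$, so $\eta\lambda=\omega$.

The quantity that the catapult amplifies is
$$P(D)=\int_{0<t_1<\dots<t_L}B_L[y(t_L)]\cdots B_2[y(t_2)]\,\psi[y(t_1)]\;dt_1\cdots dt_L,\qquad y(t)=e^{-tK}y. \tag{4}$$
Call a family of training sets *regular* if, for some $A$, all its members satisfy $\|y\|\le A$, $K\succeq I/A$ and $\|P(D)\|\ge1/A$. Finally, for a vector $z$ of the same size as $u_L$, define
$$J_z(x)=\big(\varepsilon\psi(x),\ \varepsilon B_L(x)^\top z,\ \sigma R(x)z\big),\qquad K_z(x,x')=J_z(x)^\top J_z(x').$$

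**Theorem 1 (Catapult dynamics of the chain model).** *Fix $\omega\in(2,4)$, $y_\star\neq0$ and $\tau\in(0,1)$. There are constants $c,C>0$ and a set $\Gamma$ of density at least $1-\tau$, depending only on these three numbers, with the following property. If $\omega\le2.2$, one can take $\Gamma=(0,1]$.*

*Fix $\sigma\le c$, a regular family and $\delta\in(0,1)$, and let $\varepsilon$ be sufficiently small. As $\gamma\to0$ in $\Gamma$, uniformly over the family and over $\mathcal X$:*

*(a) The maximal loss is $\Theta(\gamma^{-2})$. GD converges to a point $w_\infty$ of zero loss, where the top kernel eigenvalue is below $2/\eta$. After $O(\log(1/\gamma))$ steps it stays within $\gamma$ of $w_\infty$.*

*(b) The after-kernel on $\mathcal X$ is $K_z+o(1)$, for a vector $z$ with*
$$c\le\|z\|\le C,\qquad\Big\|\frac z{\|z\|}-\frac{P(D)}{\|P(D)\|}\Big\|\le\delta .$$

*(c) $|g(w_\infty;x)-\operatorname{Int}(K_z,D)(x)|\le C\sigma^2\|y\|+o(1)$.*

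**Proof of Theorem 1.** Here and in Appendices C–E, the constants $c,C$ depend only on $(\omega,y_\star,\tau)$. The symbols $O,o$ refer to $\gamma\to0$ and may also depend on the model and on $A$.

**Dynamics equations.** Put $k=\eta/2\in(1,1.1]$, $h=\eta\varepsilon^2$ and $T=\lfloor\log^2\gamma\rfloor$. We use the variables
$$a=a_0+\gamma\alpha,\quad b=b_0+\gamma\beta,\quad z=\gamma u_L,\quad q=\|z\|,\quad s=\eta\gamma\,(g(w;x_\star)-y_\star).$$

Let $v=(u_1,\dots,u_{L-1},u_{L+1})$ collect the other weights, and let $\Pi_1$ project onto $u_1$. Place the three parts of $J_z(x)$ in the blocks $u_1,u_{L-1},u_{L+1}$. Then $g(w;x)=J_z(x)^\top v+O(\gamma\|v\|^2)$ on $\mathcal X$. Let $J_t$ have rows $J_{z_t}(x_i)^\top$, and let $r_t$ be the residual on $D$.

As long as $\|v_t\|+q_t\le\gamma^{-1/20}$, differentiating (3) gives

$$\begin{gathered}
a_{t+1}=(1-s_t)a_t,\qquad b_{t+1}=(1+s_t)b_t,\qquad z_{t+1}=(1-s_t/2)z_t+\mathrm{err},\\
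s_t=k\big(a_t^2-b_t^2+q_t^2/2-1-2\gamma y_\star\big)+\mathrm{err},
\end{gathered}\tag{5}$$

where each error has norm at most $\gamma^{3/2}$, and

$$v_{t+1}=Q_tv_t+\eta J_t^\top y+O(\gamma^{4/5}),\qquad Q_t=I-2s_t\Pi_1-\eta J_t^\top J_t. \tag{6}$$

Call a sequence *admissible* if it starts at $(a_0,b_0,0)$ and satisfies (5) up to time $T$. Lemmas 2–4 below hold for every admissible sequence, and Lemma 5 shows that GD produces one. Put $I_\star=[-0.42,0.3]$. A small constant $q_*>0$, depending only on $k$, is fixed in Appendix C.

**Increasing phase.** The initial growth is described by a classical construction of Poincaré (1890), which applies to every model (1). In the variable $\theta=\gamma w$, the map $F(\theta)=\gamma g(\theta/\gamma;X)$ does not depend on $\gamma$. GD becomes the cubic map
$$G_\gamma(\theta)=\theta-\eta\nabla F(\theta)^\top(F(\theta)-\gamma y).$$
Let $y_{\rm top}$ be the projection of the label vector onto the top eigenspace of the initial kernel matrix.

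**Lemma 1.** *Take any model (1) and any training set with $\rho=\eta\lambda-1>1$. There is an entire map $\Theta$, real on $\mathbb R$ and of order at most $\log3/\log\rho$, such that*
$$\Theta(0)=0,\qquad(F\circ\Theta)'(0)=-y_{\rm top},\qquad\Theta(-\rho\xi)=G_0(\Theta(\xi)).$$
*Let $\gamma=\xi\rho^{-t}$, with $t$ even and $\xi\in[1,\rho^2]$. Suppose that $\theta_0=0$ and $\theta_{i+1}=G_\gamma(\theta_i)+O(\gamma^{3/2}(1+\|\theta_i\|))$. For each fixed $j\in\mathbb Z$, uniformly in $\xi$ as $t\to\infty$,*
$$\theta_{t+j}\to\Theta((-\rho)^j\xi),\qquad\|\theta_i\|=O(\rho^{i-t})\quad(i\le t+j).$$

**Lemma 2.** *There is a set $\Gamma$ as in Theorem 1 such that, for small $\gamma\in\Gamma$, some time $T_0\asymp\log(1/\gamma)$ has the following properties. For $t\le T_0$,*
$$|s_t|\le Ce^{-c(T_0-t)},\qquad s_t\le2-c,\qquad q_t\le\gamma .$$
*Moreover $s_{T_0}\in I_\star$, $|s_{T_0}|\ge c$ and $|b_{T_0}|\le q_*$.*

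**Plateau.** The loss now stays of order $\gamma^{-2}$, while $u_L$ grows and $u_1$ decays. Let $T_1$ be the first time that $q_t\ge q_*$, or $T$ if there is none. Put
$$M(j,t)=\prod_{j\le i<t}(1-s_i/2),\qquad N(j,t)=\prod_{j\le i<t}(1-2s_i).$$

**Lemma 3.** *For $T_0\le t\le T_1$ we have $s_t\in I_\star$, $|s_t|\ge c$ and $q_t\le2q_*$. Let $j\le t\le T_1$, and let $\ell$ count the indices in $[j,t)$ that are at least $T_0$. Then*
$$M(j,t)\ge ce^{c\ell},\qquad|N(j,t)|\le Ce^{-c\ell}.$$
*Also $T_1-T_0\to\infty$, $b_{T_1}=o(1)$ and $\sum_{t\le T_1}q_t\le C$.*

**Decreasing phase.** Once $z$ has order one, it ends the oscillation.

**Lemma 4.** *Suppose $T_1<T$. For $T_1\le t\le T$,*
$$c\le q_t\le C,\qquad|s_t|\le Ce^{-c(t-T_1)}+C\gamma^{3/2}.$$
*If also $t\ge T_1+C$, then $c\le\eta(a_t^2+b_t^2+q_t^2/4)\le2-c$.*

Lemma 1 is proved in Appendix B, and Lemmas 2–4 in Appendix C.

**What is erased and what is amplified.** The next two lemmas are proved in Appendices D and E.

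**Lemma 5.** *GD satisfies (5) and (6) up to time $T$. We have $\|v_t\|=O(1)$ for $t\le T_1$, and*
$$\|v_t\|\le C\sigma\|y\|(1+t-T_1)+o(1)\qquad(T_1\le t\le T).$$

**Lemma 6.** *If $\varepsilon$ is small enough, then $T_1=O(\log(1/\gamma))$, and $z_{T_1}/q_{T_1}$ is within $\delta/2$ of $P(D)/\|P(D)\|$.*

**Refitting.** By Lemmas 4 and 6, we can choose $T_2=T_1+\lceil C\log(1/\gamma)\rceil<T$ with $|s_{T_2}|\le\gamma$. Put $z=z_{T_2}$ and $J=J_{T_2}$. By (5) and Lemma 4, the direction of $z_t$ changes by $o(1)$ on $[T_1,T_2]$. So $z$ satisfies the bounds in (b).

At time $T_2$ the residual is $O(T)$, and the kernel matrix is
$$\operatorname{diag}\big(a^2+b^2+q^2/4,\ JJ^\top\big)+O(\gamma T).$$
Here $(\varepsilon^2/A)I\preceq JJ^\top\preceq C\sigma^2I$, and Lemma 4 controls the first entry. Hence Proposition 1 applies from time $T_2$. The gradients change by only $O(\gamma T)$ afterwards. Since the constant example contributes $s_t^2/(2\eta^2\gamma^2)$ to the loss, this proves (a) and (b).

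Let $\Pi$ project onto $\ker J$. Proposition 1 also gives
$$g(w_\infty;x)=\operatorname{Int}(K_z,D)(x)+J_z(x)^\top\Pi v_{T_2}+o(1).$$
Since $\Pi J^\top=0$, equation (6) yields
$$\Pi(v_{t+1}-v_t)=-2s_t\Pi\Pi_1v_t-\eta\Pi(J_t-J)^\top(J_tv_t-y)+O(\gamma^{4/5}).$$
On $[T_1,T_2]$, Lemma 4 gives $\|J_t-J\|\le C\sigma e^{-c(t-T_1)}+o(\gamma)$. Summing over this interval and using Lemma 5, we get $\|\Pi v_{T_2}\|\le C\sigma\|y\|+o(1)$. As $\|J_z(x)\|\le C\sigma$, part (c) follows. ∎

### 3.3 Beyond the catapult window: $\eta\lambda>4$

The upper end of the window cannot be raised by a better design. A step of GD multiplies the instability by $\eta\lambda-1$, but it multiplies the degree of the trajectory, as a polynomial in $\gamma$, by at most $3$.

**Theorem 2.** *Take any model (1) and any training set with $y_{\rm top}\ne0$, and let $\eta\lambda>4$. For every $B>0$, the set of $\gamma$ for which $\sup_t\mathcal L(t)\le B\gamma^{-2}$ has upper density at most*
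$$\frac12\Big(1+\frac{\log3}{\log(\eta\lambda-1)}\Big)<1 .$$

**Proof.** We use the following theorem of Barry (1963). If $U$ is a nonconstant entire function of order $\varrho'$ and $\varrho'<\vartheta<1$, then the set of $r$ with
$$\log\min_{|\zeta|=r}|U(\zeta)|>\cos(\pi\vartheta)\,\log\max_{|\zeta|=r}|U(\zeta)|$$
has lower logarithmic density at least $1-\varrho'/\vartheta$ at infinity.

Put $\varrho=\log3/\log\rho<1$ and $f=\langle y_{\rm top},F\circ\Theta\rangle/\|y_{\rm top}\|$. Let
$$E=\{\xi>0:\ |f((-\rho)^j\xi)|\le\sqrt{2B}\ \text{ for all }j\in\mathbb Z\}.$$
Since $\rho^2E=E$, this set has a logarithmic density $\Delta$. The set $E\cap\rho E$ has density at least $2\Delta-1$, and both $f(\xi)$ and $f(-\xi)$ are bounded on it.

The function $U(\zeta)=f(\sqrt\zeta)f(-\sqrt\zeta)$ is entire of order at most $\varrho/2$. It is nonconstant because $f(0)=0\ne f'(0)$. It is bounded on a set of positive reals of density at least $2\Delta-1$. For $\vartheta<1/2$, its minimum modulus tends to infinity on Barry's set. Letting $\vartheta\uparrow1/2$ gives $2\Delta-1\le\varrho$.

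If $\xi\in[1,\rho^2]\setminus E$, Lemma 1 shows that $\gamma=\xi\rho^{-t}$ violates the loss bound for all large even $t$. By Fatou's lemma, the upper density in question is at most $\Delta$. ∎

## 4 Quadratic models are universal in generalization

Write $D'=cD$ if $D'$ arises from $D$ by reordering the examples and multiplying all labels by a real number $c\ne0$.

**Assumption 1.** $\mathcal D\subset\mathcal X^n\times\mathbb R^n$ is a compact family of training sets with nonzero labels. The feature map $\psi$ is continuous, and $K$ is invertible for every $D\in\mathcal D$.

The map $\psi$ is otherwise arbitrary, and we rescale it as in Section 3.2. A suitable $\psi$ exists whenever the inputs within each training set are distinct: take a fine partition of unity.

**Theorem 3 (Universality).** *Let Assumption 1 hold. Fix $\omega\in(2,4)$ and $\tau\in(0,1)$, and let $\Gamma$ be as in Theorem 1. Prescribe one of the following.*

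*(i) Positive semidefinite kernels $\kappa_D(x,x')$, continuous in $(D,x,x')$, with $\kappa_D(X,X)$ invertible and $\kappa_{D'}=\kappa_D$ whenever $D'=cD$.*

*(ii) A continuous rule $\mathcal A:\mathcal D\to C(\mathcal X)$, with $\mathcal A(D)(x_i)=y_i$ and $\mathcal A(D')=c\,\mathcal A(D)$ whenever $D'=cD$.*

*Then there is one model (3) with the following behavior for all $D\in\mathcal D$ and all small $\gamma\in\Gamma$. At any fixed rate below $2/\lambda$, its predictor is $\operatorname{Int}(\psi^\top\psi,D)+O(\gamma)$. At the rate $\omega/\lambda$, it catapults and converges as in Theorem 1(a), and:*

- *in case (i), a positive multiple of its after-kernel is uniformly within $\tau$ of $\kappa_D$, and its predictor is uniformly within $\tau$ of $\operatorname{Int}(\kappa_D,D)$;*
- *in case (ii), its predictor is uniformly within $\tau$ of $\mathcal A(D)$.*

We need two lemmas. The first adapts the classical approximation argument for bilinear systems (Fliess, 1976; Sussmann, 1976), which uses the iterated integrals of Chen (1957). It is proved in Appendix F.

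**Lemma 7.** *Let $V$ be a continuous, nowhere zero, vector-valued function on $\mathcal D$, with $V(D')=V(D)$ whenever $D'=cD$. For every $\delta>0$ there are $L\ge3$ and $B_2,\dots,B_L$ such that $\mathcal D$ is regular and $P/\|P\|$ is within $\delta$ of $V/\|V\|$ on $\mathcal D$.*

**Lemma 8.** *Suppose that $f(x_i)=y_i$ for all $i$, and $y\neq0$. Consider features $(\vartheta f(x),J'(x))$, with $\vartheta\ne0$ and $\sup_x\|J'(x)\|\le\nu|\vartheta|$. Their minimum-norm interpolant is uniformly within $\nu(1+\|f\|_\infty/\|y\|_\infty)$ of $f$.*

**Proof.** The coefficient vector $(1/\vartheta,0)$ interpolates, so the optimal one has norm at most $1/|\vartheta|$. The interpolant is therefore $\chi f+\tilde f$, for a scalar $\chi$ and a function with $\|\tilde f\|_\infty\le\nu$. Evaluating at the training inputs gives $|1-\chi|\,\|y\|_\infty\le\nu$. ∎

**Proof of Theorem 3.** The sub-critical statement is Proposition 1.

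For (i), take a fine partition of unity $\chi=(\chi_j)$ on $\mathcal X$, with a point $\bar x_j$ in the support of each $\chi_j$. Let $Z(D)$ be the positive square root of the matrix $(\kappa_D(\bar x_j,\bar x_l))_{j,l}$. By uniform continuity, $\chi(x)^\top Z(D)^2\chi(x')$ is as close to $\kappa_D(x,x')$ as we wish.

Apply Lemma 7 to $V(D)=(Z(D),1)$, viewed as a vector. Define $R(x)$ to be the linear map $(Z,\zeta)\mapsto Z\chi(x)/\sqrt n$. Fix $\sigma\le c$ with $C\sigma^2\|y\|\le\tau/3$ on $\mathcal D$. Theorem 1(b) gives
$$\frac{n\|V(D)\|^2}{\sigma^2\|z\|^2}\,K_z(x,x')=\chi(x)^\top Z(D)^2\chi(x')+O\big(\delta+\varepsilon^2/\sigma^2\big),$$
where the implied constant depends only on $c$, $C$ and $\sup\|V\|$.

Interpolation is unchanged when a kernel is rescaled. It is also uniformly continuous near the compact family $\{\kappa_D\}$, whose training matrices are invertible. Choose the partition fine enough, and then $\delta$, $\varepsilon$ and $\gamma$ small enough, in this order. Theorem 1(b,c) proves (i).

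For (ii), apply (i) with accuracy $\tau/2$, keeping the same $\Gamma$, to
$$\kappa_D(x,x')=\frac{\mathcal A(D)(x)\,\mathcal A(D)(x')}{\|y\|^2}+\nu^2\psi(x)^\top\psi(x').$$
By Lemma 8, its interpolant tends to $\mathcal A(D)$ as $\nu\to0$, uniformly on $\mathcal D\times\mathcal X$. ∎

**Corollary 1 (Classification).** *Consider one-hot labels with $p\ge3$ classes, and inputs ranging over a compact family of $n$-tuples of distinct points. Let $\mathcal A$ be any continuous rule that ignores the order of the examples, reproduces the training labels, and outputs continuous scores that sum to one. Then the conclusion of Theorem 3(ii) holds for a quadratic model with $p$ outputs, trained on the unmodified training set.*

**Proof.** Use (2), whose scalar labels are nonzero. For $p\ge3$, two distinct centered one-hot vectors are never proportional. So $D'=cD$ forces $c=1$, and the two training sets differ only in order. ∎

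For two classes the same holds for rules that treat the classes symmetrically.

When $\mathcal X$ is finite, continuity is automatic and any rule can be overwritten on its training inputs. Then any deterministic, order-invariant method for training any neural network has a quadratic model that reproduces its class probabilities on unseen inputs.

The next result shows that a useful model can be explicit and of moderate size.

**Theorem 4 (Exponential separation).** *Let $\mathcal X$ be finite, and let $f_1,\dots,f_H:\mathcal X\to\{\pm1\}$ be orthonormal under a distribution $\mu$, with $H\ge2$. Put $n=\lceil36\log H\rceil$. Fix $\omega,\tau,\Gamma$ as in Theorem 1.*

*There is a model (3) with $O(H\log(H/\tau))$ parameters such that, for all small $\gamma\in\Gamma$ and every target $f_*$ in the list, the following holds. With probability at least $1-(2+100n^2)/H$ over $n$ independent examples, GD at rate $\omega/\lambda$ converges to a predictor uniformly within $\tau$ of $f_*$.*

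*In contrast, consider any predictor that is affine in the labels of $n'$ examples, with coefficients that may depend on all the inputs. Its squared $L^2(\mu)$ error, averaged over the targets, is at least $1-(n'+1)/H$.*

For parities on $d$ bits, this is $O(d)$ examples against $\Omega(2^d)$. For parities of a fixed degree $j$, the model has polynomial size and uses $O(\log d)$ examples against $\Omega(d^j)$.

**Proof.** Take
$$\psi(x)=\frac{(f_j(x))_j}{\sqrt{nH}},\qquad B_\ell(x)=R(x)=\frac{\operatorname{diag}(f_j(x))_j}{\sqrt n}.$$
Put $\hat K=nK$. The integrand in (4) is now symmetric in its time variables. So $P_j(D)$ is a common positive multiple of $f_j[\hat K^{-1}y]^L$.

Orthonormality gives $\mathbb E\|\hat K-I\|_F^2\le n^2/H$. Hence $\|\hat K-I\|\le1/10$, except with probability at most $100n^2/H$. Hoeffding's inequality gives $|f_j[y]|\le n/3$ for all $f_j\ne f_*$, except with probability at most $2He^{-n/18}\le2/H$.

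On these events $\|\hat K^{-1}y-y\|\le\sqrt n/9$, and so
$$f_*[\hat K^{-1}y]\ge8n/9,\qquad|f_j[\hat K^{-1}y]|\le4n/9\quad(f_j\ne f_*).$$
Such training sets form a regular family. The part of $P/\|P\|$ outside the target coordinate has norm at most $\sqrt H\,2^{-L}$.

By Theorem 1(b), the features $J_z$ satisfy Lemma 8 with $f=f_*$ and
$$\nu\le C\big(\varepsilon/\sigma+\delta+\sqrt H\,2^{-L}\big),$$
provided the last two terms are small. Take $L=O(\log(H/\tau))$, and then $\sigma,\delta,\varepsilon$ small. The coefficient of $\sqrt H\,2^{-L}$ is an absolute constant, because $\|z\|$ cancels from that term. Theorem 1(c) gives the upper bound.

The lower bound is the usual dimension argument (see Hsu, 2021). For fixed inputs, all predictors lie in one subspace of $L^2(\mu)$ of dimension at most $n'+1$. By Bessel's inequality, the squared norms of the projections of $f_1,\dots,f_H$ onto it sum to at most $n'+1$. ∎

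## 5 Summary and Discussion

**Summary.** The thresholds $2/\lambda$ and $4/\lambda$ found by Zhu et al. (2024a) also govern the class of all quadratic models. Below the first, a wide model is a kernel method. Between them, a catapult can produce an essentially arbitrary after-kernel and predictor. Above the second, no model keeps its loss at the catapult scale for nearly all widths. In particular, a model's lazy predictor and the smallness of its Hessian do not constrain how it generalizes after a catapult.

**Future directions.** Our models are designed for the rule that they implement. We do not claim that the Taylor expansion of a standard random network is universal, and Theorem 3 gives no bound on model size. The amplified signal starts at relative size $\gamma^L$, so the construction relies on noiseless updates. It would be valuable to find a version that tolerates random initialization or minibatches, and to learn whether ordinary networks amplify finite-width corrections in this way. Theorem 2 concerns the height of the loss, and leaves open whether GD must actually diverge at the widths it excludes.

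## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
- Y. Bai, J. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
- P. D. Barry. On a theorem of Besicovitch. Quart. J. Math. Oxford (2) 14, 293–302, 1963.
- K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. Ann. of Math. 65, 1957.
- X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. TMLR, 2024.
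- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- C. Finn, S. Levine. Meta-learning and universality. ICLR, 2018. arXiv:1710.11622.
- M. Fliess. Un outil algébrique: les séries formelles non commutatives. In *Mathematical Systems Theory*, Springer, 1976.
- D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.
- S. Liang, G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models. NeurIPS, 2020.
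- P. Long. Properties of the after kernel. arXiv:2105.10585, 2021.
- L. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. NeurIPS, 2025. arXiv:2510.17506.
- D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737, 2023.
- M. Nacson, K. Ravichandran, N. Srebro, D. Soudry. Implicit bias of the step size in linear diagonal neural networks. ICML, 2022.
- H. Poincaré. Sur une classe nouvelle de transcendantes uniformes. J. Math. Pures Appl., 1890.
- H. Sussmann. Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In *Mathematical Systems Theory*, Springer, 1976.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. ICLR, 2024a. arXiv:2205.11787.
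- L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. ICML, 2024b. arXiv:2306.04815.

# Appendix

## A Proof of Proposition 1

Let $\Phi$ be the training Jacobian at $w^\circ$, and put $C_1=2\eta(\|\Phi\|+1)/c_0$. Within distance $2C_1\|r^\circ\|$ of $w^\circ$, the Jacobian is $\Phi+O(\gamma\|r^\circ\|)$. In this ball,
$$r_{t+1}=\big(I-\eta\Phi\Phi^\top+O(\gamma\|r^\circ\|)\big)r_t .$$
By induction, the residual contracts by $1-c_0/2$ at each step, and the path has length at most $C_1\|r^\circ\|$.

Summing the updates gives $w_\infty-w^\circ=\Phi^\top\xi+O(\gamma\|r^\circ\|^2)$ for some vector $\xi$. Zero loss gives $r^\circ+\Phi\Phi^\top\xi=O(\gamma\|r^\circ\|^2)$. Substituting into the expansion of $g(\cdot\,;x)$ at $w^\circ$ proves the formula. ∎

## B Proof of Lemma 1

Let $\Phi=\nabla F(0)$, $Q=I-\eta\Phi^\top\Phi$ and $\theta^\circ=-\Phi^\top y_{\rm top}/\lambda$. The spectrum of $Q$ lies in $[-\rho,1]$, and $Q\theta^\circ=-\rho\theta^\circ$. Near zero,
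$$G_\gamma(\theta)=Q\theta+\eta\gamma\Phi^\top y+O(\|\theta\|^2+\gamma\|\theta\|).$$

**Construction.** For complex $\theta$, induction gives $\|G_0^i(\theta)\|\le2\rho^i\|\theta\|$ while the right side is small. Also $\|DG_0(\theta)\|\le\rho+O(\|\theta\|)$ near zero. Hence, for each fixed $r$, the map $G_0^j$ has Lipschitz constant $O(\rho^j)$ on the ball of radius $r\rho^{-j}$.

Put $\Theta_j(\xi)=G_0^j((-\rho)^{-j}\xi\theta^\circ)$. Since
$$G_0\big((-\rho)^{-j-1}\xi\theta^\circ\big)=(-\rho)^{-j}\xi\theta^\circ+O(\rho^{-2j}),$$
we have $\Theta_{j+1}-\Theta_j=O(\rho^{-j})$, locally uniformly. The limit $\Theta$ is entire, satisfies the functional equation, and has $\Theta(0)=0$ and $\Theta'(0)=\theta^\circ$. Thus $(F\circ\Theta)'(0)=\Phi\theta^\circ=-y_{\rm top}$.

Let $\Lambda(r)=\log^+\max_{|\xi|=r}\|\Theta(\xi)\|$. As $G_0$ has degree at most three, $\Lambda(\rho r)\le3\Lambda(r)+O(1)$. This bounds the order by $\log3/\log\rho$.

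**Convergence.** The linear part of the recursion for $\theta_i$ has solution $\gamma((-\rho)^i\theta^\circ+o(\rho^i))$ as $i\to\infty$. Put $x_i=\gamma\rho^i$. While $x_i$ is below a small constant, induction bounds the deviation from this solution by
$$O\Big(\sum_{l<i}\rho^{i-l}(x_l^2+\gamma^{3/2})\Big)=O(x_i^2+\gamma^{1/2}x_i).$$
Only boundedly many further steps precede time $t+j$, so the norm bound follows.

For large fixed $i$, the same estimate gives $\theta_{t-i}=(-\rho)^{-i}\xi\theta^\circ+O(\rho^{-2i})+o(1)$ as $t\to\infty$. The Lipschitz bound then gives $\theta_{t+j}=\Theta((-\rho)^j\xi)+O(\rho^{-i})+o(1)$. Let $t\to\infty$, and then $i\to\infty$. ∎

## C Proofs of Lemmas 2–4

While the variables are bounded, (5) implies
$$s_{t+1}=\mu_ts_t+O(\gamma^{3/2}),\qquad\mu=1-ka^2(2-s)-kb^2(2+s)-\frac{kq^2}2\Big(1-\frac s4\Big). \tag{7}$$
Call (5) with $\gamma=0$ the *exact system*. For $b=q=0$ it is the cubic map studied by Chen et al. (2024). The transfer of weight from $a$ to $q$ below is an instance of self-stabilization (Damian et al., 2023; MacDonald et al., 2025).

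**An invariant interval.** Consider the exact system with $b=0$ and $s\in I_\star$. A prime denotes the next iterate. Put $x_a=ka^2$ and $x_q=kq^2/2$. Then
$$x_a+x_q=k+s,\qquad s'+k=(1-s)^2x_a+(1-s/2)^2x_q .$$

- If $s\ge0$, then $1-\mu\ge(k+s)(1-s/4)>1$. So $0\ge s'\ge(k+s)(1-s)^2-k\ge-0.414$.
- If $s<0$, then $\mu\le1-k-s\le0.42$, so $s'\ge-0.18$. Also
$$s'\le(k+s)(1-s)^2-k\le\tfrac4{27}(1+k)^3-k\le0.272. \tag{8}$$

Thus $I_\star$ maps strictly into its interior.

We can therefore fix small $q_*,s_*>0$ such that the following hold for small $\gamma$, whenever $s_t\in I_\star$ and $|b_t|,q_t\le2q_*$:
$$s_{t+1}\in I_\star,\qquad a_t^2\in[\tfrac12,\tfrac32],\qquad\mu_t\le-\tfrac13,\qquad\mu_t\le-k\ \text{ if }|s_t|\le s_*. \tag{9}$$
Indeed, up to $O(q_*^2+\gamma)$ we have $a^2=1+s/k$ and $\mu=1-(k+s)(2-s)$. On $I_\star$ we have $(k+s)(2-s)>1.4$, and $1-2k<-k$.

### C.1 Proof of Lemma 2

Apply Lemma 1 to the model with parameters $(\alpha,\beta)$ only, trained on the constant example. Consider the exact orbits $j\mapsto\Theta((-\rho)^j\xi)$, on which $q=0$. Along $\Theta$, both $a$ and $s$ are entire functions that do not vanish identically. So for all but countably many $\xi$, neither vanishes on the orbit. Fix such a $\xi$.

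**The orbit is bounded.** Put $S=k(a^2+b^2)\ge|k+s|$ and
$$E_d=4k/d-2S+ds .$$
Up to a change of variables, the sets $\{E_d>0\}$ belong to the family of ellipses in Liang & Montúfar (2025). From $S'=(1+s^2)S-2s(k+s)$ and $s'=s(1-2S+s^2+ks)$, expansion gives
$$E_d'=(1+ds+s^2)E_d+s^2(d-k)(4/d-d). \tag{10}$$
For $k<d<2$, positivity of $E_d$ is therefore preserved.

As $j\to-\infty$, we have $E_d\to4k/d-\omega$. Since $2k\le\omega<4$, we may fix $d_0\in(k,4k/\omega)\subset(k,2)$. Then $E_{d_0}>0$ on every orbit. Combined with $s\le S-k$, this gives
$$S<k+2k/d_0,\qquad s<2k/d_0<2 .$$

**The coordinate $b$ tends to zero.** Let $d_*$ be the supremum of those $d\in(k,2)$ for which $E_d$ is eventually positive.

Suppose $d_*<2$. Then $E_{d_*}\le0$ at all times, since otherwise $d_*$ could be increased. Boundedness of the orbit gives $\liminf E_{d_*}\ge0$. Hence $E_{d_*}\to0$, and (10) forces $s\to0$. But then $\limsup\mu\le1-2k<-1$, which is impossible for a nonvanishing sequence $s$ that tends to zero.

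So $d_*=2$, and $\liminf E_2\ge0$. As $E_2=-4kb^2$, we get $b\to0$.

**The orbit enters the interval.** Now $s=ka^2-k+o(1)$. While $s\ge0.3$, the number $|a|$ shrinks by a fixed factor, so this cannot last forever. While $s\le-0.42$, it grows by a factor of at least $1.42$, and the next value of $s$ is at most $0.272+o(1)$, as in (8). The orbit therefore enters the open set
$$\mathcal U=\{s\in\operatorname{int}I_\star,\ s\ne0,\ |b|<q_*\}.$$

**Choice of $\Gamma$.** Take a compact set $\Xi\subset[1,\rho^2]$ of such $\xi$, with relative logarithmic measure at least $1-\tau$. Put
$$\Gamma=\{\xi\rho^{-t}:\ \xi\in\Xi,\ t=2,4,\dots\}.$$
If $\omega\le2.2$, then $b\equiv0$, and every orbit lies in $\mathcal U$ at one sufficiently negative $j$. In that case we take $\Xi=[1,\rho^2]$.

Cover $\Xi$ by finitely many compact sets, on each of which a single $j$ puts the orbit in $\mathcal U$. Define $T_0=t+j$.

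While $q\le\gamma$, the pair $(a,b)$ of an admissible sequence satisfies the perturbed recursion of Lemma 1. Up to time $T_0$, that lemma gives the stated bounds on $s$. These imply $\sum|s_i|\le C$, and hence $q_i\le Ci\gamma^{3/2}<\gamma$, which closes the induction. At time $T_0$ the state is within $o(1)$ of a compact subset of $\mathcal U$. ∎

### C.2 Proof of Lemma 3

We have $a_{t+1}b_{t+1}=(1-s_t^2)a_tb_t$. By (9) and induction, $s_t\in I_\star$ and $|b_t|\le\sqrt3\,q_*$ on $[T_0,T_1]$. On this interval $q_{t+1}\le1.21q_t+\gamma^{3/2}$. So $q_t\le2q_*$ and $T_1-T_0\to\infty$.

By (7) and (9), $|s_t|\ge\min(|s_{T_0}|,s_*/4)\ge c$. Hence $a_tb_t$ decays geometrically, and $b_{T_1}=o(1)$.

For $s\in I_\star$,
$$(1-s/2)^2\ge(1-s)e^{cs^2},\qquad0<1-2s\le(1-s)^2e^{-cs^2}.$$
On the plateau, $\prod_{j\le i<t}(1-s_i)=a_t/a_j$ is bounded above and below. This proves the bounds on $M$ and $N$ there. Before $T_0$, use $\sum|s_i|\le C$ and $s_i\le2-c$.

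Finally, (5) gives $q_t\le q_{T_1}/M(t,T_1)+C\gamma^{3/2}$ on the plateau. Summing over $t$ proves the last claim. ∎

### C.3 Proof of Lemma 4

Consider the exact system with $b=0$, started in the compact set
$$\mathcal K=\{s\in I_\star,\ |s|\ge c,\ q_*\le q\le2q_*\}.$$
By symmetry, assume $a>0$. Then $s$ stays in $I_\star$, and $a,q$ stay positive and bounded.

**Convergence.** The ratio $W=q^2/a$ satisfies
$$W'=W\Big(1+\frac{s^2}{4(1-s)}\Big).$$
Suppose $W\to\infty$. Then $a\to0$ and $\mu=1-(k+s)(1-s/4)+o(1)$, so eventually $|\mu|\le1/2$. This makes $\sum s_t^2$ finite and $W$ bounded, a contradiction.

Thus $W\uparrow W_\infty<\infty$ and $s\to0$. The relation $a^2+Wa/2=1+s/k$ makes $(s,W)$ smooth coordinates, so the orbit converges to a fixed point with $a,q>0$.

**The limit is strictly stable.** Write $-\mu=m(s,W)$. Then $m(0,W)=k(1+a^2)-1$ is positive and has negative derivative in $W$. We claim that $m(0,W_\infty)<1$.

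First suppose that $s$ reaches zero in finite time. At the preceding step $\mu=0$, so $s<0$ and
$$1=x_a(2-s)+x_q(1-s/4)\ge x_a+k+s .$$
Hence $x_a\le0.42$. At the fixed point,
$$1+m=k+(1-s)^2x_a\le1.1+1.42^2\cdot0.42<2 .$$

Now suppose that $s$ never vanishes. Since $s\to0$, we have $m(0,W_\infty)\le1$. Assume equality, and put $d_t=m(0,W_t)-1$. Then $d_t$ is at least a constant times $\sum_{j\ge t}s_j^2$. As $|s_{j+1}/s_j|\to1$, it follows that $s_t^2=o(d_t)$. Consequently $s_{t+1}=-s_t+o(d_t)$ and $W_{t+1}=W_t+o(d_t)$. The terms linear in $s_t$ cancel in the product
$$\frac{s_{t+2}}{s_t}=m(s_t,W_t)\,m(s_{t+1},W_{t+1})=1+2d_t+o(d_t).$$
This eventually exceeds one, which contradicts $s\to0$. The claim is proved. At the limit, $\eta(a^2+q^2/4)=1+m\in(1,2)$.

**Uniformity.** Each such limit has a neighborhood in $(a,b,q)$ on which $|\mu|$ is bounded away from one. There (7) contracts $s$, up to $O(\gamma^{3/2})$, and each step has length $O(|s|+\gamma^{3/2})$. An admissible sequence that enters a sufficiently small neighborhood of the limit therefore stays in the first one until time $T$, and satisfies the stated bounds.

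Entering that smaller neighborhood at a given step is an open condition. By compactness, finitely many neighborhoods and entry times serve all points near $\mathcal K$. By Lemma 3, the state at $T_1$ is within $o(1)$ of $\mathcal K$. ∎

## D Proof of Lemma 5

If $\|v_t\|+q_t$ exceeds $\gamma^{-1/20}$ at some time up to $T$, continue (5) without errors from the first such time. The result is admissible, so Lemmas 2–4 apply. The estimates below hold up to and including that time, and give $\|v_t\|+q_t=O(T)$. So no such time exists.

**Products of the $Q_t$ have norm at most $C$.** We have $\|J_t\|\le C\sigma$ and $\|J_t-J_0\|\le2\sigma q_t$. For small $\sigma$ this gives $\|Q_t\|\le1+2|s_t|$. That suffices outside the plateau, where $\sum|s_t|\le C$.

On the plateau, compare $Q_t$ with $I-2s_t\Pi_1-\eta J_0^\top J_0$. The latter matrix is the identity outside the block $u_1$. On that block it is symmetric with eigenvalues in $(0,1-2s_t]$. Its products have norm at most $C$, by the bound on $N$. It differs from $Q_t$ by at most $Cq_t$, and $\sum_{t\le T_1}q_t\le C$. The discrete Grönwall inequality proves the claim.

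**A reference trajectory.** For $t\le T_1$, let $\bar v_t$ solve (6) from zero, with $J_0$ in place of $J_t$ and no error term. It is supported on $u_1$ and lies in the row space of $J_0$. Put $\bar r_t=J_0\bar v_t-y$.

Along an eigenvector of $K$ with eigenvalue $\nu\in[1/A,1]$, the component of $J_0\bar v_t$ is $\pi_t$ times that of $y$, where
$$\pi_0=0,\qquad\pi_{t+1}=(1-2s_t-h\nu)\pi_t+h\nu .$$
Before $T_0$, the bound $|1-2s-h\nu|\le(1-h\nu)(1+4|s|)$ gives $|\pi_t|\le C$. On the plateau, the bound on $N$ gives $|\pi_t|\le Ce^{-c(t-T_0)}+Ch\nu$.

The corresponding singular value of $J_0$ is $\varepsilon\sqrt\nu$. Therefore
$$\|\bar v_t\|=O(1),\qquad\|\bar v_{T_1}\|\le C\varepsilon\|y\|+o(1).$$
Since $1-\pi_{t+1}=(1-h\nu)(1-\pi_t)+2s_t\pi_t$, we also have
$$\|\bar r_t+(I-hK)^ty\|\le C\|y\|\,e^{-c(T_0-t)_+}\qquad(t\le T_1). \tag{11}$$

**Comparison.** As $L\ge3$, we have $J_t\bar v_t=J_0\bar v_t$. Thus
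$$v_{t+1}-\bar v_{t+1}=Q_t(v_t-\bar v_t)-\eta(J_t-J_0)^\top\bar r_t+O(\gamma^{4/5}).$$
The product bound yields
$$\|v_t-\bar v_t\|\le C\sigma\|y\|\sum_{j<t}q_j+O(\gamma^{3/4})\qquad(t\le T_1). \tag{12}$$
With Lemma 3, this proves the assertions up to time $T_1$. After $T_1$, use (6), the product bound and $\|J_t^\top y\|\le C\sigma\|y\|$. ∎

## E Proof of Lemma 6

Let $U=(u_1,\dots,u_{L+1})$. Its exact update is
$$U_{t+1}=\big(\Lambda_t-\eta\gamma\,\Sigma[r_t]\big)U_t-\eta\varepsilon\,(\psi[r_t],0,\dots,0).$$
Here $\Lambda_t$ multiplies $u_1$ by $1-2s_t$, multiplies $u_L$ by $1-s_t/2$, and fixes the other blocks. The matrix $\Sigma[r_t]$ connects only adjacent blocks. For $t\le T_1$ we have $\|r_t\|=O(1)$. By Lemma 3, the product of the $\Lambda_i$ over $[j,t)$ has norm at most $CM(j,t)$.

**The leading term.** Expand $U_t$ by the number $j$ of factors $\Sigma$. The terms with $j$ factors have total norm at most $M(0,t)\,\gamma^j\,O(T)^{j+1}$. Reaching the block $u_L$ requires $j\ge L-1$, and for $j=L-1$ the only route is $1\to2\to\dots\to L$. Therefore
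$$z_t=(\gamma/\varepsilon)^LM(0,t)\,\big(P_t+o(1)\big), \tag{13}$$
where
$$P_t=h^L\sum_{0\le t_1<\dots<t_L<t}\frac{N(t_1+1,t_2)}{M(0,t_L+1)}\,B_L[-r_{t_L}]\cdots B_2[-r_{t_2}]\,\psi[-r_{t_1}].$$

In particular $q_t\le\gamma^2M(0,t)$ for small $\gamma$. For $j\le t$ we have $c\le M(0,j)\le CM(0,t)$. So (12) gives $\|r_j-\bar r_j\|=O(\gamma^{3/4}M(0,t))$ for $j\le t$. Because of the denominator in $P_t$, replacing every $r$ by $\bar r$ changes $P_t$ by $O(\gamma^{3/4}T^L)=o(1)$. We make this replacement, and take $T_0\le t\le T_1$.

**Late terms.** Consider the terms with $t_L=j\ge T_0/2$. By (11) and Lemma 3,
$$\frac{\|\bar r_j\|}{M(0,j+1)}\le CA\big(e^{-c|j-T_0|}+(1-h/A)^{T_0/2}\big),\qquad h\sum_{i<j}\|\bar r_i\|\le A\big(A+C+C|j-T_0|\big).$$
The number $(1-h/A)^{T_0/2}$ is at most a positive power of $\gamma$. Summing over $j$, these terms contribute at most $C'h+o(1)$, where $C'$ does not depend on $\varepsilon$.

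**Early terms.** Suppose $t_L<T_0/2$. Up to errors bounded by a positive power of $\gamma$, the factors $M$ and $N$ equal one and $-\bar r_j=(I-hK)^jy$. As $\gamma\to0$, these terms converge to
$$h^L\sum_{0\le t_1<\dots<t_L}B_L\big[(I-hK)^{t_L}y\big]\cdots\psi\big[(I-hK)^{t_1}y\big].$$
This is a discretization of (4) with mesh $h$. Since $I/A\preceq K\preceq I$, its tails decay exponentially, and it converges uniformly to $P(D)$ as $h\to0$.

Choose $\varepsilon$ small, and then $\gamma$ small. The last factor in (13) is then within $\delta/(4A)$ of $P(D)$ at time $T_1$. This proves the assertion about directions. It also gives
$$2q_*\ge q_{T_1}\ge\frac c{2A}\,(\gamma/\varepsilon)^L\,e^{c(T_1-T_0)},$$
so $T_1=O(\log(1/\gamma))$. ∎

## F Proof of Lemma 7

**An algebra of functions.** Let $\mathcal I_L\subset C(\mathcal D)$ be the linear span of the functions
$$D\mapsto\int_{0<t_1<\dots<t_L}\prod_{\ell=1}^L\zeta_\ell[y(t_\ell)]\;dt_1\cdots dt_L,$$
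where each $\zeta_\ell\in C(\mathcal X)$ and $\zeta_1$ is a coordinate of $\psi$. Splitting a product of two such integrals by the order of all the time variables shows that $\mathcal I_L\mathcal I_{L'}\subset\mathcal I_{L+L'}$.

The coordinates of $\bar u=\Psi^\top K^{-1}y$ lie in $\mathcal I_1$. Also $\bar u\ne0$, because $\Psi\bar u=y$. Hence $\|\bar u\|^2$ is a positive element of $\mathcal I_2$. The increasing union
$$\mathfrak A=\bigcup_{j\ge1}\|\bar u\|^{-2j}\,\mathcal I_{2j}$$
is therefore a subalgebra of $C(\mathcal D)$ that contains the constants.

**What the algebra separates.** Suppose $\mathfrak A$ does not separate $D$ from $D'$. Then the values of all elements of $\mathcal I_2$ at $D$ and $D'$ agree up to a common positive factor. Applied to $\bar u\bar u^\top$, this gives $\bar u'=c\bar u$ for some $c\ne0$.

Next, for $\zeta\in C(\mathcal X)$,
$$\int_{0<t<t'}\psi[y(t)]\,\zeta[y(t')]\,dt\,dt'=\sum_i\zeta(x_i)\,\Psi^\top m_i,\qquad m_i=\int_0^\infty y(t)\,(K^{-1}y(t))_i\,dt .$$
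The function $(K^{-1}y(t))_i$ has derivative $-y_i\ne0$ at zero. So
$$(K^{-1}m_i)_i=\int_0^\infty(K^{-1}y(t))_i^2\,dt>0 .$$
Since $K$ is invertible, $\Psi^\top$ is injective and the inputs are distinct. The displayed functional of $\zeta$ is thus a vector measure whose support is exactly $\{x_1,\dots,x_n\}$.

It follows that $D$ and $D'$ have the same inputs, up to order. After reordering, $y'=\Psi\bar u'=cy$. That is, $D'=cD$.

**Approximation.** By the Stone–Weierstrass theorem, each coordinate of $V$ is a uniform limit of elements of $\mathfrak A$. So for some even $L\ge4$ there is a vector $\tilde P$, with entries in $\mathcal I_L$, such that $\tilde P/\|\bar u\|^L$ is as close to $V$ as we wish.

It remains to realize $\tilde P$ in the form (4). Finitely many words $(\zeta_1,\dots,\zeta_L)$ occur in it. Give each of $u_2,\dots,u_{L-1}$ one coordinate per word, and define the matrices as follows.

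- For each word, $B_2(x)$ selects the coordinate $\zeta_1$ of $\psi$ and multiplies it by $\zeta_2(x)$.
- For $2<\ell<L$, the matrix $B_\ell(x)$ is diagonal with entries $\zeta_\ell(x)$.
- The matrix $B_L(x)$ multiplies by $\zeta_L(x)$ and forms the required linear combinations.

Then $P=\tilde P$. Rescaling the $B_\ell$ to have norm at most $n^{-1/2}$ does not change the direction of $P$. The family $\mathcal D$ is regular by compactness. ∎
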